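# Covering Numbers of Frobenius-Bounded Echo State Networks: The Worst-Case Growth Rate and a √2 Threshold for ReLU

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network (ESN) trains only its readout, and is therefore expected to need fewer samples than a recurrent neural network (RNN). Safavinejad, Chang, and Liu supported this expectation with two upper bounds on the logarithm of the covering number. For sequences of length $t$ and recurrent Frobenius norm at most $B>1$, both bounds have exponential order $B^{2t}$. We determine how far this order can be lowered when the width is unrestricted and the accuracy is fixed. For RNNs it cannot be lowered. For ESNs, the worst case over reservoirs and 1-Lipschitz activations vanishing at zero is $\Gamma(B)^t$ up to a factor $O(t)$, where
$$\Gamma(B)=\max_{k\in\{1,2,\dots\}}\left(B^2/k\right)^{k/(k+2)}<B^2 .$$
The sine activation attains this rate, and $\Gamma(B)=B^{2/3}$ for $B\le2\sqrt2$. Bias-free ReLU reservoirs have a sharp threshold. Their worst-case log covering number is $t\ln B+O(1)$ for $1<B<\sqrt2$, and is exponential in $t$ for $B>\sqrt2$. For tanh it is exponential for every $B>1$. These results give an exponential separation between the worst-case regression sample complexities of ESNs and RNNs.

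**Index Terms:** Covering numbers, echo state network, recurrent neural network, lower bounds, sample complexity.

## I. Introduction

A device that learns to share radio spectrum has little training data, and must remember past observations because it sees only part of its environment. The deep echo state Q-network addresses both needs by fixing the recurrent part of the network and training a linear readout [2]. Safavinejad, Chang, and Liu [1] analyzed this design through fitted Q-iteration, whose variance term is controlled by the *entropy*, or log covering number, of the network class [3]. They bounded the entropy of ESNs and RNNs under Frobenius constraints and found the ESN bound to be smaller. Two questions remain.

- **Question 1: Tightness.** When the recurrent norm bound $B$ exceeds one, the ESN bound grows as $B^{2t}$. Can any fixed reservoir be this complex?
- **Question 2: Separation.** The two bounds have the same exponential order, and neither comes with a lower bound. How much does fixing the reservoir save?

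To our knowledge, existing work answers neither question. The RNN bounds in [4], [5] grow polynomially with the width, and the reservoir risk bounds in [6] assume contraction. The width-independent bounds in [7], [8] concern fully trained feedforward networks. They contain at least the squared product of the layer operator norms, which can again be $B^{2t}$. That factor is necessary for trained networks because they can realize linear predictors of large norm [7], [8].

A fixed reservoir behaves differently. Its entropy depends on how many directions its states explore, and a Frobenius budget cannot give full amplification to several directions. The closest precedent for this idea is due to Jacot [9], who showed that passing $k$ dimensions through a very deep homogeneous network costs squared norm about $k$ per layer. That work concerns the cost of representing a given function. We need an estimate at a finite scale, with a new input at every step.

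The contributions of this paper are the following. All concern fixed $B>1$, fixed accuracy, bias-free networks, and unrestricted width.

1. The worst-case ESN entropy over 1-Lipschitz activations vanishing at zero is determined up to a factor $O(t)$. Its exponential base is $\Gamma(B)$.
2. For ReLU and $B<\sqrt2$, all states reachable at time $t$ lie within distance $4/(2-B^2)$ of one line. The worst-case entropy is then that of a single neuron, up to an additive constant. The threshold $\sqrt2$ is sharp.
3. The RNN entropy is at least of order $B^{2t}$ for ReLU, tanh and sine. For ReLU, the same exponential base is reached with two-dimensional inputs.

Our upper bound uses products of singular values, as in the Douady–Oesterlé estimate for attractors of smooth maps [10]. A different dimension bound for driven RNNs appears in [11]. To avoid smoothness assumptions, and to avoid losing a constant at each step, we track a Gaussian energy of the states. Its monotonicity under contractions is a known property of Rényi entropy of order two [12]. The passage from dimension $k$ to the exponent $2k/(k+2)$ is familiar from the entropy of convex hulls [13].

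Section II defines the classes, Section III states the covering bounds, Section IV derives the sample complexity separation, and Section V concludes. The proofs of the covering bounds are in the appendices.

## II. Network Model

### A. Update Equations

Throughout, $\sigma:\mathbb R\to\mathbb R$ is 1-Lipschitz, satisfies $\sigma(0)=0$, and acts coordinatewise. The network computes
$$h_0=0,\qquad h_j=\sigma(Wh_{j-1}+Ux_j)\in\mathbb R^{d_h},\qquad f(x_1,\dots,x_t)=\langle v,h_t\rangle ,$$
where $x_j\in\mathbb R^{d_x}$ and
$$\|W\|_F\le B,\qquad \|U\|_F\le1,\qquad \|v\|\le1,\qquad \|x_j\|\le1. \tag{1}$$
This is the model of [1] with one linear output and the other constants normalized to one. In their notation, $B=\rho_hB_{rec}$.

Let $K_t$ be the set of all states $h_t$ reachable by a given reservoir $(W,U)$. Write
$$S_t(\lambda)=1+\lambda+\dots+\lambda^{t-1}.$$
Every point of $K_t$ has norm at most $S_t(B)$.

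### B. Covering Numbers

**Definition 1.** Given input sequences $X_1,\dots,X_n$, let $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$. The covering number $\mathcal N(\mathcal H,\epsilon)$ is the least number of $\|\cdot\|_n$-balls of radius $\epsilon$ that cover $\mathcal H$.

In $\mathcal H_{\rm ESN}$ the reservoir is fixed and $v$ varies. In $\mathcal H_{\rm RNN}$ all of $W,U,v$ vary. Define
$$\mathcal E_\sigma(t)=\sup\ln\mathcal N(\mathcal H_{\rm ESN},\epsilon),\qquad \mathcal R_\sigma(t)=\sup\ln\mathcal N(\mathcal H_{\rm RNN},\epsilon).$$
The suprema are over all dimensions and samples and, for the ESN, all reservoirs satisfying (1). We fix $B>1$ and $\epsilon>0$, and constants may depend on them.

With the sample norm normalized as above, Proposition 2 of [1] reads
$$\ln\mathcal N(\mathcal H_{\rm ESN},\epsilon)\le S_t(B)^2\,\epsilon^{-2}\ln(2d_h). \tag{2}$$

## III. Theoretical Analysis for ESN and RNN

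### A. The worst-case growth rate of the ESN entropy

We begin with a bound for an individual reservoir. For a square matrix $A$ with singular values $s_i(A)$, let
$$\Delta(A)=\prod_i\max\{1,s_i(A)\}.$$

**Proposition 1.** *Let $\lambda>0$ and $P=2e\,\Delta(W/\lambda)^{t-1}$. Then $K_t$ is covered by at most $P$ balls of radius $2S_t(\lambda)\sqrt{\ln P}$. Moreover, for an absolute constant $C$,*
$$\ln\mathcal N(\mathcal H_{\rm ESN},\epsilon)\le P\ln\Big(1+\frac{4S_t(B)}{\epsilon}\Big)+\frac{C\,S_t(\lambda)^2\ln P}{\epsilon^2}. \tag{3}$$

*Proof:* See Appendix A.

The choice $\lambda=B$ gives $P=2e$ and recovers the order of (2). A smaller $\lambda$ reduces the second term, while the first term pays only for the singular values above $\lambda$. Balancing the two terms gives the optimal rate.

**Theorem 1.** *For every $B>1$ and $\epsilon>0$ there are $c,C>0$ such that*
$$\mathcal E_\sigma(t)\le C\,t\,\Gamma(B)^t\quad\text{for all }\sigma\text{ and }t,$$
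$$\mathcal E_{\sin}(t)\ge c\,t^{-1}\,\Gamma(B)^t\quad\text{for all large }t.$$
*The lower bound uses input dimension less than $B^2$.*

*Proof:* See Appendix A for the upper bound and Appendix C for the lower bound.

The maximizing $k$ in $\Gamma(B)$ is the number of directions that the extremal reservoir amplifies, each with gain about $B/\sqrt k$. For $k\ge2$, the $k$-th term exceeds the first exactly when $B^2>k^{3k/(2k-2)}$. The smallest of these thresholds is $8$, so
$$\Gamma(B)=B^{2/3}\qquad(1<B\le2\sqrt2).$$
In this range, the exponential factor in (2) can be replaced by its cube root and by no smaller exponential. As $B\to\infty$, the maximizing $k$ is asymptotic to $4\ln B$, and $\Gamma(B)\sim B^2/(4e\ln B)$.

### B. A threshold for ReLU reservoirs

ReLU reservoirs obey a much stronger constraint, which comes from an inequality for areas.

**Proposition 2.** *Let $\sigma$ be the ReLU. For every reservoir and every $t$, there is a line through the origin within distance $2S_t(B^2/2)$ of every point of $K_t$.*

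*Proof:* See Appendix B.

For $B<\sqrt2$ this distance is less than $4/(2-B^2)$, although the states may have norm of order $B^t$.

**Theorem 2.** *Fix $\epsilon>0$.*

*(a) If $1<B<\sqrt2$, then $\mathcal E_{\rm ReLU}(t)=t\ln B+O(1)$. If $B=\sqrt2$, then $\mathcal E_{\rm ReLU}(t)=O(t^2)$.*

*(b) If $B>\sqrt2$, then*
$$\liminf_{t\to\infty}\mathcal E_{\rm ReLU}(t)^{1/t}\ge\max_{k\ge1}\Big(\frac{B^2}{k+1}\Big)^{k/(k+6)}>1.$$

*(c) If $B>1$, then*
$$\liminf_{t\to\infty}\mathcal E_{\tanh}(t)^{1/t}\ge\max_{k\ge1}\Big(\frac{B^2}{k}\Big)^{k/(k+6)}>1.$$

*Proof:* See Appendix B for (a) and Appendix C for (b) and (c).

Part (a) improves (2) from exponential to linear in $t$. We do not claim that the exponents in (b) and (c) are exact. However, taking $k=\lceil\ln B\rceil$ and comparing with Theorem 1 shows that, for both activations, the exponential base is of order $B^2/\ln B$ for large $B$.

### C. Lower bounding the covering number of the RNN

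**Proposition 3.** *(a) For $\sigma\in\{\mathrm{ReLU},\tanh,\sin\}$,*
$$\mathcal R_\sigma(t)\ge\big\lfloor S_t(B)^2/(17\epsilon)^2\big\rfloor\ln2 .$$
*(b) For ReLU, $\liminf_t\mathcal R_{\rm ReLU}(t)^{1/t}\ge B^2$ even if the input dimension is restricted to $d_x=2$.*

*Proof:* See Appendix D.

Part (a) adapts the standard linear-predictor argument [7], [8] and uses a large input dimension. Part (b) shows that the ReLU separation does not depend on that feature. A trained network can form a linear combination of many small features and then amplify the one resulting number. An ESN must amplify before the combination is chosen.

All our lower bounds use dimensions $e^{O(t)}$, so factors logarithmic in the dimensions, as in (2), cannot change the bases. Exponential width is also necessary for exponential ESN entropy, since counting parameters gives the bound $d_h\ln(1+2S_t(B)/\epsilon)$.

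## IV. Application to Sample Complexity

Each step of fitted Q-iteration is a regression problem. Consider i.i.d. pairs of an input sequence and a label in $[0,1]$, with squared loss and network outputs clipped to $[0,1]$. Excess risk is measured against the best member of the class in use.

**Corollary 1.** *Let $B>1$ and $\sigma\in\{\mathrm{ReLU},\tanh,\sin\}$. Suppose expected excess risk at most $1/16$ is required for all dimensions and distributions. For every fixed reservoir, least squares needs only $O(t\,\Gamma(B)^t)$ samples, and only $O(t)$ samples if $\sigma$ is the ReLU and $B<\sqrt2$. For the RNN class, every algorithm needs $\Omega(B^{2t})$ samples.*

*Proof:* The loss takes values in $[0,1]$ and is 2-Lipschitz in the prediction. Symmetrization and the finite-class Rademacher bound, applied to an $\epsilon$-cover, bound the expected excess risk of least squares by $4\epsilon+2\sqrt{2\mathcal E_\sigma(t)/n}$. Take $\epsilon=1/128$ and apply Theorems 1 and 2(a).

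Appendix D-A gives $M=\lfloor S_t(B)^2\rfloor$ sequences on which RNNs realize every labeling in $\{0,1\}^M$ to any prescribed accuracy. Draw the labeling uniformly, and draw inputs uniformly from these sequences. With at most $M/2$ samples, a test point is unseen with probability at least $1/2$. Its conditional expected loss is then at least $1/4$. Some labeling therefore forces expected risk at least $1/8$, while the best risk in the class is arbitrarily small. ∎

## V. Conclusion

Under a Frobenius bound $B>1$, fixing the reservoir lowers the worst-case exponential base of the entropy from at least $B^2$ to exactly $\Gamma(B)$. For bias-free ReLU networks, it removes exponential growth precisely when $B\le\sqrt2$. These statements concern the variance term of the analysis in [1], and they do not compare the Bellman bias of the two classes. The exact bases for tanh, and for ReLU above $\sqrt2$, remain open.

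## Appendix A: Proof of the ESN Upper Bound

### A. An energy inequality

For a list $z=(z_1,\dots,z_M)$ of points in $\mathbb R^d$, define
$$I(z)=\frac1{M^2}\sum_{a,b}\exp\big(-\|z_a-z_b\|^2/2\big).$$

**Lemma 1.** *For every $d\times d$ matrix $A$, we have $I(Az)\ge I(z)/\Delta(A)$.*

*Proof:* Let $G$ be the symmetric matrix whose eigenvectors are the right singular vectors of $A$, with eigenvalues $\max\{1,s_i(A)\}$. Then $\|Au\|\le\|Gu\|$ for all $u$, so $I(Az)\ge I(Gz)$. The Gaussian characteristic function gives
$$I(Gz)=\int\Big|\frac1M\sum_ae^{\mathrm i\langle\xi,z_a\rangle}\Big|^2\,\frac{\exp(-\|G^{-1}\xi\|^2/2)}{(2\pi)^{d/2}\det G}\,d\xi .$$
Since $\|G^{-1}\xi\|\le\|\xi\|$, the integral is at least $I(z)/\det G$. Finally, $\det G=\Delta(A)$. ∎

### B. Covering the reachable states

Write $S=S_t(\lambda)$ and $\Delta=\Delta(W/\lambda)$. Define positive scales by
$$\beta_j^2=2S\lambda^{j-t},\qquad \tau_1=\beta_1,\qquad \tau_j^2=\lambda^2\tau_{j-1}^2+\beta_j^2 .$$
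They satisfy $\sum_{j=1}^t2/\beta_j^2=1$ and $\tau_t^2=2S^2$.

Take any $M$ trajectories, and let $I_j$ be the energy of their rescaled states $h_j/\tau_j$. The difference $\delta_j$ between two trajectories satisfies $\|\delta_1\|\le2$ and $\|\delta_j\|\le\|W\delta_{j-1}\|+2$. By Cauchy–Schwarz, for $j\ge2$,
$$\frac{\|\delta_j\|^2}{\tau_j^2}\le\frac{\|(W/\lambda)\delta_{j-1}\|^2}{\tau_{j-1}^2}+\frac4{\beta_j^2}.$$
Lemma 1 now gives $I_j\ge e^{-2/\beta_j^2}I_{j-1}/\Delta$. Since $I_1\ge e^{-2/\beta_1^2}$, we obtain
$$I_t\ge e^{-1}\Delta^{1-t}=2/P. \tag{4}$$

Suppose the final states are pairwise more than $\rho=2S\sqrt{\ln P}$ apart. Each off-diagonal exponential in $I_t$ is then at most $e^{-\rho^2/(2\tau_t^2)}=1/P$. Hence $I_t\le1/M+1/P$, and (4) forces $M\le P$. A maximal $\rho$-separated subset of $K_t$ therefore gives the cover claimed in Proposition 1.

### C. Covering the readouts

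We use Sudakov's inequality [14, Theorem 3.18]. If $T\subset\mathbb R^n$ is bounded and $g$ is standard Gaussian, the logarithm of the Euclidean $\eta$-covering number of $T$ is at most $C\eta^{-2}(\mathbb E\sup_{u\in T}\langle g,u\rangle)^2$, with $C$ absolute.

**Lemma 2.** *If every point of $K_t$ is within distance $\rho$ of a subspace $V$, then*
$$\ln\mathcal N(\mathcal H_{\rm ESN},\epsilon)\le\dim V\cdot\ln\big(1+4S_t(B)/\epsilon\big)+C\rho^2/\epsilon^2 .$$

*Proof:* Split $v$ into its components in $V$ and $V^\perp$. The unit ball of $V$ has an $\epsilon/(2S_t(B))$-net of size at most $(1+4S_t(B)/\epsilon)^{\dim V}$. This covers the outputs of the first component to accuracy $\epsilon/2$.

Let $r_1,\dots,r_n$ be the projections of the sample states onto $V^\perp$. The normalized outputs of the second component lie in $T=\{n^{-1/2}(\langle v,r_i\rangle)_i:\|v\|\le1\}$, and
$$\mathbb E\sup_{u\in T}\langle g,u\rangle=\mathbb E\Big\|n^{-1/2}\sum_ig_ir_i\Big\|\le\rho .$$
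Apply Sudakov's inequality with $\eta=\epsilon/2$ and add the two covers. ∎

Taking $V$ to be the span of the centers found in Subsection B proves (3), and completes Proposition 1.

For the upper bound in Theorem 1, write $\Gamma=\Gamma(B)$ and take $\lambda=\sqrt\Gamma>1$. Suppose exactly $k\ge1$ singular values of $W$ exceed $\lambda$. By the AM–GM inequality, their product is at most $(B^2/k)^{k/2}\le\Gamma^{(k+2)/2}$. Dividing by $\lambda^k$ gives $\Delta(W/\lambda)\le\Gamma$, which also holds if $k=0$. Thus $P\le2e\Gamma^{t-1}$. Also $S_t(\lambda)^2\le\Gamma^t/(\lambda-1)^2$, and both logarithms in (3) are $O(t)$. ∎

## Appendix B: Proof of the ReLU Upper Bound

In this appendix $\sigma$ is the ReLU. The exterior product $x\wedge y$ is bilinear. Its norm
$$\|x\wedge y\|=\big(\|x\|^2\|y\|^2-\langle x,y\rangle^2\big)^{1/2}$$
is the area of the parallelogram spanned by $x$ and $y$.

**Lemma 3.** *If $\langle x,y\rangle\ge0$ and $\|W\|_F\le B$, then*
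$$\|\sigma(Wx)\wedge\sigma(Wy)\|\le\tfrac12B^2\,\|x\wedge y\|.$$

*Proof:* By positive homogeneity, it suffices to treat distinct unit vectors. Write $x=\alpha e_1+\beta e_2$ and $y=\alpha e_1-\beta e_2$, with $e_1,e_2$ orthonormal and $\alpha\ge\beta>0$. Then $\|x\wedge y\|=2\alpha\beta$. Put $u=We_1$ and $w=We_2$, so that $\|u\|^2+\|w\|^2\le B^2$. Let $X=Wx=\alpha u+\beta w$ and $Y=Wy=\alpha u-\beta w$.

*Case 1: $\langle X,Y\rangle\ge0$.* The vectors $\tilde X=(\sigma(X),\sigma(-X))$ and $\tilde Y=(\sigma(Y),\sigma(-Y))$ have the same norms as $X$ and $Y$, and $\langle\tilde X,\tilde Y\rangle\ge\langle X,Y\rangle\ge0$. Hence $\|\tilde X\wedge\tilde Y\|\le\|X\wedge Y\|$. Orthogonal projection does not increase area, so
$$\|\sigma(X)\wedge\sigma(Y)\|\le\|X\wedge Y\|\le2\alpha\beta\|u\|\|w\|\le\alpha\beta B^2 .$$

*Case 2: $\langle X,Y\rangle<0$.* Now $\alpha^2\|u\|^2<\beta^2\|w\|^2$, which implies $\alpha\|u\|^2\le\beta\|w\|^2$. Therefore
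$$
\begin{aligned}
\|\sigma(X)\wedge\sigma(Y)\|&\le\|X\|\|Y\|\le\alpha^2\|u\|^2+\beta^2\|w\|^2\\
&=\alpha\beta\big(\|u\|^2+\|w\|^2\big)-(\alpha-\beta)\big(\beta\|w\|^2-\alpha\|u\|^2\big)\le\alpha\beta B^2 .\qquad∎
\end{aligned}
$$

*Proof of Proposition 2:* Prepending zero inputs shows that $K_j\subseteq K_t$ for $j\le t$. Let $r$ be the largest norm in the compact set $K_t$, and assume $r>0$, since otherwise there is nothing to prove. Let $(g_j)$ be a trajectory with $\|g_t\|=r$, and let $(h_j)$ be any trajectory.

Put $h_j'=\sigma(Wh_{j-1})$ and $g_j'=\sigma(Wg_{j-1})$. These points belong to $K_j$ and lie within distance one of $h_j$ and $g_j$, respectively. We have
$$h_j\wedge g_j=h_j'\wedge g_j'+(h_j-h_j')\wedge g_j+h_j'\wedge(g_j-g_j').$$
ReLU states have nonnegative coordinates, so Lemma 3 applies and gives
$$\|h_j\wedge g_j\|\le\tfrac12B^2\|h_{j-1}\wedge g_{j-1}\|+2r .$$
Thus $\|h_t\wedge g_t\|\le2rS_t(B^2/2)$. The distance from $h_t$ to the line $\mathbb Rg_t$ equals $\|h_t\wedge g_t\|/r$. ∎

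*Proof of Theorem 2(a):* Apply Lemma 2 to this line. We may take $\rho=4/(2-B^2)$ if $B<\sqrt2$, and $\rho=2t$ if $B=\sqrt2$. Conversely, take one neuron with $W=B$, $U=1$ and all inputs equal to one. Its readouts fill $[-S_t(B),S_t(B)]$, so $\mathcal N\ge S_t(B)/\epsilon$. ∎

## Appendix C: Proof of the ESN Lower Bounds

Here and in Appendix D, constants may depend on every parameter that is fixed as $t\to\infty$. The *cost* of a set of weights is the sum of their squares. We use the following volume estimate.

**Lemma 4.** *Suppose every point of a $\|\cdot\|_n$-ball of radius $4\epsilon$ in an $m$-dimensional affine space is within $\epsilon$ of $\mathcal H$. Then $\ln\mathcal N(\mathcal H,\epsilon)\ge m\ln2$.*

*Proof:* Project the centers of an $\epsilon$-cover of $\mathcal H$ onto the affine space. They form a $2\epsilon$-cover of the ball, so by volume there are at least $2^m$ of them. ∎

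### A. Building blocks

**Channels.** Let $\sigma\in\{\mathrm{ReLU},\tanh,\sin\}$. A channel of gain $\lambda$ and input vector $u$ consists of $L$ neurons with recurrent block $\lambda\mathbf 1\mathbf 1^\top/L$ and input block $\mathbf 1u^\top/\sqrt L$. It receives nothing from other neurons. It costs $\lambda^2$ in $W$ and $\|u\|^2$ in $U$.

The *value* $z_j$ of the channel is the sum of its states divided by $\sqrt L$. It obeys
$$z_j=\sigma_L(\lambda z_{j-1}+\langle u,x_j\rangle),\qquad \sigma_L(s)=\sqrt L\,\sigma(s/\sqrt L).$$
Another neuron can receive $wz_j$ at time $j+1$ at cost $w^2$.

The function $\sigma_L$ is 1-Lipschitz, and $|\sigma_L(s)-s|\le s^3/L$ for $s\ge0$. Suppose $0\le\langle u,x_j\rangle\le1$ for all $j$. The ideal values $\bar z_j=\lambda\bar z_{j-1}+\langle u,x_j\rangle$ then lie in $[0,S_t(\lambda)]$, and
$$|z_j-\bar z_j|\le\lambda|z_{j-1}-\bar z_{j-1}|+S_t(\lambda)^3/L .$$
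Hence $|z_j-\bar z_j|\le S_t(\lambda)^4/L$.

Each reservoir below has a fixed number of channels, followed by at most two layers without feedback. Replacing the values by the ideal values therefore changes any output by $O(S_t(\lambda)^4/L)$. We choose $L=e^{O(t)}$ to make this less than $\epsilon/2$, and compute with the ideal values.

In particular, take $k$ channels with input vectors $e_i/\sqrt k$. For $\xi\in[0,1]^k$, feed $x_1=\xi/\sqrt k$ followed by zeros. The vector of values at time $j$ is $\lambda^{j-1}\xi/k$. We say that the channels *carry* $\xi$.

**Test functions.** Let $q=2p+1$, and index the sample by $y\in\{0,\dots,q-1\}^k$. Define
$$\psi_a(y)=\sin(2\pi\langle a,y\rangle/q),\qquad a\in\{1,\dots,p\}^k .$$
The frequencies are distinct modulo $q$, and $a+a'\not\equiv0$ for all $a,a'$. So these $p^k$ functions are orthogonal, with $\|\psi_a\|_n^2=1/2$.

### B. Sine reservoirs

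Let $k$ attain the maximum in $\Gamma(B)$. Since $\Gamma(B)>1$, we have $k<B^2$. Use $k$ channels with $\lambda^2=(1-1/t)B^2/k$ to carry $y/q$. This leaves a budget of $B^2/t$ in $W$.

For each $a$, add $J=\lceil32\epsilon^2\rceil$ neurons that read the channels with weight vector $2\pi k\lambda^{2-t}a$. Their states at time $t$ equal $\psi_a(y)$. Their total cost is at most
$$4\pi^2k^3J\,p^{k+2}\lambda^{4-2t}.$$
Since $\lambda^{2t-4}\ge e^{-1}(B^2/k)^{t-2}$, the budget permits
$$p=\Big\lfloor\big(c\,t^{-1}(B^2/k)^t\big)^{1/(k+2)}\Big\rfloor$$
for a small constant $c>0$.

Give each copy of $\psi_a$ the readout weight $\alpha_a/\sqrt J$, where $\|\alpha\|\le1$. The outputs $\sqrt J\sum_a\alpha_a\psi_a$ fill a $p^k$-dimensional ball of radius $\sqrt{J/2}\ge4\epsilon$. For large $t$, Lemma 4 gives
$$\mathcal E_{\sin}(t)\ge p^k\ln2\ge c'\,t^{-1}\Gamma(B)^t .$$
This completes Theorem 1. ∎

### C. ReLU reservoirs

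The integer $s=\langle a,y\rangle$ lies in $[0,kq^2]$. Telescoping gives
$$\psi_a(y)=\sum_{\ell=1}^{kq^2}c_\ell\,\mathbb 1\{s\ge\ell\},\qquad |c_\ell|\le2\pi/q. \tag{5}$$
For the ReLU, $\mathbb 1\{s\ge\ell\}=\sigma(s-\ell+1)-\sigma(s-\ell)$. Assign two *step neurons* to each pair $(a,\ell)$. They have the following properties.

- **(P1)** There are $O(q^{k+2})$ of them. Their pre-activations are affine in $y/q$, with coefficients $O(q^2)$. The squares of all these coefficients sum to $O(q^{k+6})$.
- **(P2)** Every function $\sum_a\alpha_a\psi_a$ is a linear combination of their outputs, with a coefficient vector of norm at most $\sqrt{8\pi^2k}\,\|\alpha\|\le9\sqrt k\,\|\alpha\|$.

Fix $k$ and $\lambda$ with $1<\lambda^2<B^2/(k+1)$. Use $k+1$ channels to carry $(y/q,1)$, which leaves a positive constant budget. Let $J$ copies of the step neurons read these channels, so that they have the required pre-activations at time $t$.

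By (P2), a large enough constant $J$ ensures that the outputs contain the ball of radius $4\epsilon$ in the span of the $\psi_a$. By (P1), the cost is $O(q^{k+6}\lambda^{-2t})$. We may therefore take $q$ of order $\lambda^{2t/(k+6)}$. Lemma 4 gives $\mathcal E_{\rm ReLU}(t)\ge c\lambda^{2tk/(k+6)}$ for large $t$. Letting $\lambda^2\uparrow B^2/(k+1)$ proves Theorem 2(b). ∎

### D. Tanh reservoirs

For integers $s\ge0$ and $\ell\ge1$, the expression
$$\tfrac12\tanh\big(t^2(s-\ell+\tfrac12)\big)+\tfrac12\tanh\big(t^2(s+\tfrac12)\big)$$
is within $2e^{-t^2}$ of $\mathbb 1\{s\ge\ell\}$. Use these two neurons for each step in (5). Then (P1) holds with squared coefficients summing to $O(t^4q^{k+6})$. For $q=e^{O(t)}$ and bounded $\alpha$, (P2) holds up to an error $e^{-t^2+O(t)}$.

Saturation supplies the offsets without an extra channel. Fix $k,\mu,\lambda$ with $1<\mu<\lambda$ and $\lambda^2<B^2/k$, and take $q^{k+6}$ of order $\mu^{2t}$. Use $k$ channels to carry $\xi=(\mathbf 1+y/q)/2\in[1/2,1]^k$. The required pre-activations are affine in $\xi$, with coefficients of the same order as before.

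Add $L'=\lceil t^5\mu^{2t}\rceil$ neurons that read the first channel and have pre-activation $t^2\xi_1$ at time $t-1$. Their states at that time are within $2e^{-t^2}$ of one. A step neuron that needs offset $b$ reads each of them with weight $b/L'$, at total cost $b^2/L'$. It reads its linear part from the channels.

With a constant number of copies of the step neurons, the additional costs are:

- $O(L't^4\lambda^{-2t})$ for the saturated neurons;
- $O(t^4\mu^{2t}/L')$ for the offsets;
- $O(t^4\mu^{2t}\lambda^{-2t})$ for the linear parts.

All three tend to zero, so (1) holds for large $t$. The total saturation error is $e^{-t^2+O(t)}$, which is eventually less than $\epsilon/2$. Lemma 4 gives $\mathcal E_{\tanh}(t)\ge c\mu^{2tk/(k+6)}$. Letting $\mu^2\uparrow B^2/k$ proves Theorem 2(c). ∎

## Appendix D: Proof of the RNN Lower Bounds

### A. Unrestricted input dimension

Take the $n$ constant sequences $X_i=(e_i,\dots,e_i)$ in $\mathbb R^n$. Use one channel of gain $B$, let its input vector range over $u\in[0,n^{-1/2}]^n$, and read out its value. The ideal output on $X_i$ is $S_t(B)u_i$. For large $L$, the class therefore approximates every point of the cube $[0,S_t(B)/\sqrt n]^n$ to any prescribed accuracy.

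Take the accuracy to be $\epsilon$ and $n=\lfloor S_t(B)^2/(17\epsilon)^2\rfloor$, assuming $n\ge1$. The cube has side at least $17\epsilon$. A $\|\cdot\|_n$-ball of radius $2\epsilon$ has volume at most $(2\epsilon\sqrt{2\pi e})^n\le(8.5\epsilon)^n$. Hence every $\epsilon$-cover of the class has at least $2^n$ elements. This proves Proposition 3(a). ∎

### B. Two-dimensional inputs

Let $\sigma$ be the ReLU. Fix $k$ and $\lambda\in(1,B)$, and choose $0<\kappa\le1/2$ with $\lambda^2+(k+2)\kappa^2\le B^2$. Encode $y\in\{0,\dots,q-1\}^k$ by
$$x_j=\tfrac12(y_j/q,\,1)\quad(j\le k),\qquad x_{k+1}=\tfrac12(1,0),\qquad x_j=\tfrac12(0,1)\quad(j>k+1).$$
The network has four parts.

1. **A delay line** of $k$ neurons reads the first input coordinate, with all weights equal to $\kappa$. Its states always lie in $[0,1]$. At time $k$, its $i$-th neuron holds $\kappa^iy_{k+1-i}/(2q)$.
2. **The step neurons** of Appendix C-C are evaluated at time $k+1$, with their pre-activations multiplied by $\theta>0$. They read $y$ from the delay line and their offsets from the first input coordinate, using weights $O(\theta q^2)$. Each also has weight $-C\theta q^2$ on the second input coordinate. For a large constant $C$, their states vanish at every time other than $k+1$. Taking $\theta=cq^{-(k+6)/2}$ with $c$ small makes their total cost at most $\kappa^2$.
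3. **A pulse neuron** has input weights $(\kappa,-\kappa)$. Its state is $\kappa/2$ at time $k+1$ and zero at all other times.
4. **An output neuron** has a self-loop of weight $\lambda$, weight $\kappa$ from the pulse neuron, and an arbitrary weight vector of norm at most $\kappa$ from the step neurons. The readout selects this neuron.

The costs are at most $\lambda^2+(k+2)\kappa^2$ in $W$ and $4\kappa^2$ in $U$, so (1) holds.

By (P2), the pre-activation of the output neuron at time $k+2$ can be any function
$$\kappa^2/2+\theta\sum_a\alpha_a\psi_a(y),\qquad \|\alpha\|\le\kappa/(9\sqrt k).$$
The second term is $O(\theta q^{k/2})=O(q^{-3})$, so this function is positive for large $q$. Each later step multiplies it by $\lambda$. The outputs at time $t$ thus contain a $p^k$-dimensional ball of radius at least $c'\lambda^tq^{-(k+6)/2}$.

This radius is at least $4\epsilon$ for some odd $q$ of order $\lambda^{2t/(k+6)}$. By Lemma 4, the entropy is at least $c''\lambda^{2tk/(k+6)}$ for large $t$. Taking $t$-th roots, and then letting $k\to\infty$ and $\lambda\uparrow B$, proves Proposition 3(b). ∎
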